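\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Costlier Transmissions Can Lower the Threshold:\\ Risk-Sensitive Control of a Queue over a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A client with Poisson arrivals, exponential transmission times and a buffer of size $B$ pays $C$ per unit time while transmitting, earns $R$ per delivery and pays $L$ per lost packet. It minimizes a risk-sensitive cost with parameter $\gamma>0$ over a finite time horizon, with no terminal cost. We ask where the optimal threshold lies when $t$ units of time remain. The problem is trivial unless $C$ belongs to an explicit interval $(C_-,C_+)$. In that interval the threshold is $\max\{1,B+1-m(t)\}$, where $m(t)=vt+\kappa\log t+O(1)$, and we give formulas for $v$ and $\kappa$. For at most one exceptional value of $C$ we obtain only $m(t)=vt+O(\log t)$.

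The speed $v$ is strictly \emph{increasing} in $C$ throughout the interval, for every $\gamma>0$. Thus, for large $t$ and a correspondingly large buffer, raising the cost of transmission makes the client transmit in more states. This never happens for a risk-neutral client. Under an explicit additional condition, insisting on thresholds that increase with $C$ causes a loss that grows linearly with the horizon.
\end{abstract}

\section{Introduction}
We study the single-client wireless queue of Singh, Guo and Modiano~\cite{SGM}. The client weighs the cost of transmitting against a reward for deliveries and a penalty for buffer overflow. If $S_T$ is its net cost up to time $T$, it minimizes
\[
\E\, e^{\gamma S_T},\qquad \gamma>0 .
\]
The results of~\cite{SGM} concern the infinite-horizon problem for the chain sampled at arrivals and departures. They state that the client should transmit when the queue is above a threshold, and that the threshold rises with the transmission cost $C$. The argument for the second statement is an induction along value iteration, that is, along finite horizons counted in events.

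A session or a transmission window has a fixed length in time. It is therefore natural to return to the underlying continuous-time queue and ask two questions. Where is the threshold when $t$ units of time remain? Which way does it move when $C$ increases?

We answer both for large $t$, on the whole interval $(C_-,C_+)$ of costs for which there is a decision to make. The client should transmit when its queue is nonempty and fewer than $m(t)$ buffer slots are free, where
\[
m(t)=vt+\kappa\log t+O(1)
\]
with explicit $v$ and $\kappa$. If $C$ takes one exceptional value, we prove only $m(t)=vt+O(\log t)$. The speed $v$ increases strictly with $C$ and decreases strictly with the reward $R$. So for large $t$, as long as the buffer is large enough that the threshold has not reached $1$, the threshold moves in the direction opposite to the expected one, by an amount proportional to $t$. This holds for arbitrarily small $\gamma>0$, although the risk-neutral threshold moves in the expected direction at every horizon.

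The following heuristic, which is not used in the proofs, explains the reversal. A client with much free space faces two relevant futures. In the typical one the buffer never fills, and transmitting is wasteful. In the rare one a flood of arrivals forces the client to transmit until the end. Raising $C$ makes only the second future more expensive, and the exponential criterion then gives it exponentially more weight. This outweighs the higher price of a precautionary transmission now.

Section~\ref{sec:past} reviews related work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:struc} establishes the threshold structure, Section~\ref{sec:comp} locates the threshold, and Section~\ref{sec:cost} proves the reversal. Section~\ref{sec:concl} lists some open problems.

\section{Past Works}\label{sec:past}
Risk-sensitive Markov decision processes go back to~\cite{HM}. For finite-horizon dynamic programming in continuous time, see~\cite{GS}. Threshold or base-stock policies under exponential criteria are obtained in~\cite{BS,SGM,WP}. Finite-horizon risk-sensitive queueing problems have been analyzed through differential games, at the large deviation scale in~\cite{AGS} and, with finite buffers, at the moderate deviation scale in~\cite{AC}. These two works concern the limiting value and asymptotically optimal policies, whereas we locate the switching curve of the exactly optimal policy. A related risk-neutral curve occurs in yield management, where~\cite{BET} shows that a range of linear thresholds are asymptotically optimal. We know of no earlier determination of the slope or the logarithmic term for a risk-sensitive queue.

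Monotonicity in the queue length is classical in service control~\cite{SW}, and Theorem~\ref{th:thr} below is a routine result of that kind. Monotonicity in the price of service is Whittle's indexability~\cite{Wh}, which is studied for risk-neutral finite-buffer queues in~\cite{NM}. In economics, a good whose demand rises with its price is called a Giffen good. Insurance can be one because of wealth effects~\cite{HR}. Exponential utility has no wealth effect, and the mechanism here is dynamic.

Our method comes from front propagation. Logarithmic corrections to front positions are due to Bramson~\cite{Br}; see~\cite{BPT} for a recent treatment of a free boundary problem. The idea of locating an interface by balancing the fluxes that reach it from its two sides appears, as a heuristic for annihilating branching Brownian motion, in~\cite{AAK}. We use random walk estimates from~\cite{Ko,Ma,BDZ}.

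\section{Single Client Problem with a Finite Horizon}\label{sec:model}
\emph{Continuous-Time Model.} Packets arrive at rate $\lambda>0$ to a queue $Q\in\{0,\dots,B\}$. When $Q\ge1$ the client may transmit ($U=1$) or idle ($U=0$), and it may switch at any time. While it transmits, it pays at rate $C>0$ and packets are delivered at rate $\mu>0$. With $R,L>0$, the net cost is
\[
S_T=C\int_0^TU(u)\,du-R\cdot\#\{\text{deliveries}\}+L\cdot\#\{\text{arrivals to a full buffer}\}.
\]
We minimize $\E e^{\gamma S_T}$ over nonanticipating policies.

\emph{Dynamic Programming Equation.} Let $y=B-Q$ be the free space, and let $V_t(y)$ be the optimal cost when time $t$ remains. Put
\[
a=\mu-\gamma C,\qquad b=\mu e^{-\gamma R},\qquad Z=e^{\gamma L},\qquad D_t(y)=aV_t(y)-bV_t(y+1).
\]
The differential $D$ is the advantage of transmitting over idling, and is the analogue of $\partial J$ in~\cite{SGM}. We have
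\begin{equation}\label{dp}
\dot V(y)=\lambda\big(V(y-1)-V(y)\big)-D(y)^+1_{\{y<B\}},\qquad V(-1):=ZV(0),\qquad V_0\equiv1 .
\end{equation}
Indeed, if $V$ solves~\eqref{dp}, then $e^{\gamma S_u}V_{T-u}(B-Q(u))$ is a submartingale under every policy. It is a martingale when the client transmits where $D>0$ and idles where $D<0$. We also use~\eqref{dp} with $B=\infty$, as a Lipschitz differential equation on bounded sequences.

\emph{Comparison Principle.} Our equations have the form $\dot f(y)=\Psi_y(f(y-1),f(y),f(y+1))$, where the $\Psi_y$ are uniformly Lipschitz on bounded sets and nondecreasing in their first and third arguments. Consider a subsolution $\underline f$ and a supersolution $\bar f$, both bounded on finite time intervals. If $\underline f\le\bar f$ at time $0$ and at the boundary sites, then $\underline f\le \bar f$ everywhere. This follows from Gronwall's inequality applied to $\sup_y(\underline f-\bar f)^+$.

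\emph{Parameters.} Define
\[
C_-=\frac{\mu}{\gamma}\big(1-e^{-\gamma R}\big),\qquad C_+=\frac{\mu}{\gamma}\big(1-e^{-\gamma(R+L)}\big).
\]
Unless stated otherwise, we assume $C_-<C<C_+$. Equivalently, $a>0$ and $\rho:=b/a\in(1,Z)$. The growth rates of the function $e^{-qy}$ under idling and under transmission are
\[
H_0(q)=\lambda(e^q-1),\qquad H_1(q)=\lambda(e^q-1)-a+be^{-q}.
\]
Set
\[
\zeta=\max\{Z,a/\lambda\},\qquad \eta=H_1(\log\zeta),\qquad \chi=1_{\{\lambda Z=a\}} .
\]
The identity $H_1(\log z)-\lambda(\rho-1)=(z-\rho)(\lambda-a/z)$ gives
\begin{equation}\label{eta}
\eta=\max\{\lambda(\rho-1),\,H_1(\log Z)\}>0,
\end{equation}
with $\eta>\lambda(\rho-1)$ exactly when $\lambda Z>a$. Since $\zeta>\rho$ and $\zeta\ge a/\lambda$, we have $\lambda\zeta^2>b$. Hence $H_1'>0$ on $[\log\zeta,\infty)$.

The letters $c,K$ denote positive constants, which may depend on $\lambda,\mu,\gamma,C,R,L$ but not on $B$, time or the state. We write $f\asymp g$ for $cg\le f\le Kg$.

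\section{Structure of the Optimal Policy}\label{sec:struc}
\begin{definition}
The threshold policy associated with a measurable function $\tau(\cdot)\ge1$ transmits, when time $t$ remains, if and only if $Q\ge\tau(t)$.
\end{definition}

The constant $1$ is a subsolution of~\eqref{dp}, so $V\ge1$. Let $r_t(y)=V_t(y)/V_t(y+1)$. Then $D_t(y)$ has the sign of $r_t(y)-\rho$.

\begin{lemma}\label{lem:ratio}
For $B\le\infty$ and $0\le y<B$, the ratio $r_t(y)$ lies in $[1,Z]$, is nonincreasing in $y$, and is strictly increasing in $t$.
\end{lemma}
\begin{proof}
Let $\psi(r)=(a-b/r)^+$. By~\eqref{dp},
\begin{equation}\label{ratio}
\frac{d}{dt}\log r(y)=\lambda\big(r(y-1)-r(y)\big)-\psi(r(y))+\psi(r(y+1)),
\end{equation}
with $r_0\equiv1$, $r(-1)=Z$ and, for finite $B$, $r(B):=1$. Comparison with constants gives $1\le r\le Z$. Given these bounds, comparing $r_t(\cdot+1)$ with $r_t(\cdot)$, and $r_{t+\delta}$ with $r_t$, gives weak monotonicity in $y$ and in $t$.

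For strictness, the difference $h_t=\log r_{t+\delta}-\log r_t\ge0$ satisfies $\dot h(y)\ge\lambda h(y-1)-Kh(y)$. Also $h_0(0)>0$, because $\dot r_0(0)=\lambda(Z-1)>0$. Induction on $y$ gives $h_t(y)>0$ for $t>0$.
\end{proof}

Equation~\eqref{ratio} also settles the remaining costs. If $C\le C_-$, it holds with $r(B):=b/a\le1$. The constant $b/a$ is then a subsolution, so it is optimal to transmit whenever $Q\ge1$. If $C\ge C_+$, then $r\le Z$ forces $D\le0$, so it is optimal never to transmit.

Using the solution with $B=\infty$, define
\[
t_y=\inf\{t:D_t(y)>0\},\qquad m(t)=\#\{y\ge0:t_y<t\}.
\]
By Lemma~\ref{lem:ratio}, $t_0\le t_1\le\cdots$.

\begin{theorem}[Threshold Structure]\label{th:thr}
Let $C_-<C<C_+$. For every $B$ and $0\le y<B$, idling is strictly optimal if $t<t_y$, and transmitting is strictly optimal if $t>t_y$. Thus the optimal threshold is
\[
\tau^\star(t)=\max\{1,\,B+1-m(t)\}.
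\]
\end{theorem}
\begin{proof}
Up to time $t_B$, the solution for the infinite buffer has $D(B)\le0$. Its restriction to $\{0,\dots,B\}$ therefore solves~\eqref{dp} for buffer $B$ on that interval. So for $y<B$ the ratio $r(y)$ reaches $\rho$ at the same time $t_y\le t_B$ in both systems. Now apply Lemma~\ref{lem:ratio} to buffer $B$.
\end{proof}

From now on $V$ and $D$ refer to $B=\infty$. For $y\ge0$, \eqref{dp} gives
\begin{equation}\label{diff}
\dot D(y)=\lambda\big(D(y-1)-D(y)\big)-aD(y)^++bD(y+1)^+,
\end{equation}
with $D_0(y)=-(b-a)<0$ and $D_t(-1)=(aZ-b)V_t(0)>0$. Thus a positive phase, fed from the full buffer, invades a negative phase. The next lemma measures the strength of the source.

\begin{lemma}\label{lem:growth}
For all $t,y\ge0$,
\[
e^{\eta t}\le V_t(0)\le K(1+t)^\chi e^{\eta t},\qquad -(b-a)\le D_t(y)\le K(1+t)^\chi e^{\eta t}\zeta^{-y}.
\]
\end{lemma}
\begin{proof}
For $z\in\{\rho,Z\}$, the function $z^{-y}e^{tH_1(\log z)}$ solves~\eqref{dp} at $y\ge1$ and is a subsolution at $y=0$. With~\eqref{eta}, this gives $V_t(0)\ge e^{\eta t}$.

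For the upper bound we try
\begin{equation}\label{super}
\bar V_t(y)=1+\alpha_t\rho^{-y}+\phi_t\zeta^{-y},\qquad \alpha_t\ge1,\quad\phi_t>0 .
\end{equation}
Its differential is $\bar D=\phi(a-b/\zeta)\zeta^{-y}-(b-a)$. Let $\theta=\log\rho/\log\zeta\in(0,1)$. Since $(x-x')^+\ge x-x^\theta (x')^{1-\theta}$ for $x,x'>0$, we have
\[
\bar D^+\ge\phi(a-b/\zeta)\zeta^{-y}-K\phi^\theta\rho^{-y}.
\]
At $y=0$, the boundary convention adds $\lambda[(Z-1)+(Z-\rho)\alpha-(\zeta-Z)\phi]$ to the right side of~\eqref{dp}. Hence $\bar V$ is a supersolution if
\begin{equation}\label{ode}
\dot\alpha\ge\lambda(\rho-1)\alpha+K\phi^\theta,\qquad
\dot\phi\ge\eta\phi+\lambda\big[2Z\alpha-(\zeta-Z)\phi\big]^+ .
\end{equation}
Fix $0<\epsilon<(1-\theta)\eta$. If $\lambda Z>a$, require also $\epsilon<\eta-\lambda(\rho-1)$. Let $g_t=e^{\eta t}(2-e^{-\epsilon t})$, so that $\dot g=\eta g+\epsilon e^{(\eta-\epsilon)t}$. Take
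\[
(\alpha_t,\phi_t)=A\times
\begin{cases}
(g_t,\ kg_t),&\lambda Z<a,\\
(g_t,\ k(1+t)e^{\eta t}),&\lambda Z=a,\\
(e^{(\eta-\epsilon)t},\ kg_t),&\lambda Z>a .
\end{cases}
\]
The second inequality in~\eqref{ode} holds for a large $k$ that does not depend on $A$. In each case $\dot\alpha-\lambda(\rho-1)\alpha\ge cAe^{(\eta-\epsilon)t}$, while $\phi^\theta\le KA^\theta e^{(\eta-\epsilon)t}$. So the first inequality holds for large $A$. This proves the bound on $V_t(0)$.

Finally, the two stated bounds on $D$ are a subsolution and a supersolution of~\eqref{diff} with the boundary values $D_t(-1)$.
\end{proof}

\section{Computing the Optimal Threshold}\label{sec:comp}
\emph{The Constants.} For $u>0$ let
\[
G_0(u)=\min_{q\le0}\{H_0(q)-qu\},\qquad G_1(u)=\min_{q\ge\log\zeta}\{H_1(q)-qu\}.
\]
Both functions are continuous. The first is nonpositive and nondecreasing, and the second decreases strictly from $\eta$ to $-\infty$. Let $v>0$ be the unique solution of $G_0(v)=G_1(v)$. Equivalently,
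\begin{equation}\label{speed}
v=\max_{p\le0}\ \min_{q\ge\log\zeta}\ \frac{H_1(q)-H_0(p)}{q-p}.
\end{equation}
The minimizers in $G_0(v)$ and $G_1(v)$ are
\[
q_0=\min\Big\{0,\log\frac v\lambda\Big\},\qquad
q_1=\max\Big\{\log\zeta,\ \log\frac{v+\sqrt{v^2+4\lambda b}}{2\lambda}\Big\}.
\]
With $\bar v=H_1'(\log\zeta)=\lambda\zeta-b/\zeta$, put
\begin{equation}\label{kappa}
\beta_0=\begin{cases}0,&v>\lambda,\\ 1/2,&v=\lambda,\\ 3/2,&v<\lambda,\end{cases}\qquad
\beta_1=\begin{cases}0,&v<\bar v,\\ 1/2,&v=\bar v,\\ 3/2,&v>\bar v,\end{cases}\qquad
\kappa=\frac{\beta_0-\beta_1}{q_1-q_0}.
\end{equation}

\emph{Two Random Walks.} Write $w=1/v$. Given $d\in\mathbb R$, we will compare the switching times with
\[
s_n=wn+d\log(1+n/n_0),\qquad n\ge0 .
\]
Here $n_0\ge1$ is fixed so large that $w/2\le s_{n+1}-s_n\le2w$ for all $n$.

Let $\sigma^0_k$ be the $k$th point of a Poisson process of rate $\lambda$. Let $X$ be the walk on $\mathbb Z$ that jumps down at rate $\lambda\zeta$ and up at the smaller rate $b/\zeta$. Let $\sigma^1_k$ be the time it takes to descend $k$ levels. Both $\sigma^0$ and $\sigma^1$ have i.i.d.\ increments. Define
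\begin{align*}
\Pi_0(n,x)&=\PP\big(\sigma^0_k\ge s_n-s_{n-k}-x,\ 1\le k\le n\big),\\
\Pi_1(n,x)&=\PP\big(\sigma^1_k\le s_n-s_{n-k}+x,\ 1\le k\le n\big).
\end{align*}

We need three known estimates. In them, $W$ is a centered nonlattice random walk started at $0$, whose increments have a finite moment generating function near $0$.
\begin{itemize}
\item[(W1)] \cite{Ko}. For fixed $x\ge0$, $\PP(W_k\ge-x,\ k\le n)\asymp n^{-1/2}$.
\item[(W2)] \cite[Lemma 3.1]{Ma}. Suppose $|f(k)|\le Ak^{1/3}$ and $|f(n)-f(k)|\le A(n-k)^{1/3}$ for $0\le k\le n$. Then, for $x,z\ge0$,
\[
\PP\big(W_k\ge f(k)-x\text{ for }k\le n,\ W_n\le f(n)-x+z\big)\le K_A(1+x)(1+z)^2n^{-3/2}.
\]
\item[(W3)] \cite[Lemmas 2.1 and 2.2]{BDZ}. If $g_n=O(\log n)$ has constant sign or is identically zero, then for large $n$,
\[
\PP\big(W_k\ge kg_n/n\text{ for }k\le n,\ W_n\le g_n+1\big)\ge cn^{-3/2}.
\]
\end{itemize}
In~\cite{BDZ}, (W3) is stated under the exponential tilt that centers $W_k-kg_n/n$. On the event in question the likelihood ratio is $\exp O(n^{-1}\log^2n)$, which gives the form above.

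\begin{lemma}\label{lem:ballot}
Let $\Phi_i(n)=(1+n)^{-\beta_i}\exp\{H_i(q_i)s_n-q_in\}$. For fixed $d\in\mathbb R$ and $x\ge-w/4$, uniformly in $n\ge0$,
\[
\Pi_0(n,x)\asymp\Phi_0(n),\qquad e^{\eta s_n}\zeta^{-n}\,\Pi_1(n,x)\asymp\Phi_1(n).
\]
\end{lemma}
\begin{proof}
We have $\E e^{-H_0(q)\sigma^0_1}=e^{-q}$. For $q\ge\log\zeta$, optional stopping of an exponential martingale of $X$ gives $\E e^{-(H_1(q)-\eta)\sigma^1_1}=\zeta e^{-q}$. Tilt the increments of $\sigma^i$ by these exponential factors at $q=q_i$. The tilted increments have mean $1/H_i'(q_i)$, exponential moments near $0$, and a positive density on $(0,\infty)$.

Put $W_k=(-1)^i(\sigma^i_k-wk)$ and
\[
f_n(k)=(-1)^id\,\log\frac{n+n_0}{n-k+n_0}.
\]
Under the tilted law, the claim becomes
\begin{equation}\label{claim}
\E\big[e^{-\nu(W_n-f_n(n))};\ W_k\ge f_n(k)-x,\ 1\le k\le n\big]\asymp(1+n)^{-\beta_i},
\end{equation}
where $\nu=-H_0(q_0)$ for $i=0$ and $\nu=H_1(q_1)-\eta$ for $i=1$. Note that
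\[
|f_n(k)|\le|d|\log(1+k),\qquad |f_n(n)-f_n(k)|\le|d|\log(1+n-k).
\]
We first prove the upper bound in~\eqref{claim} for every $x$, and the lower bound for large $n$ and one sufficiently large offset $x=x_0$.

\emph{Case $\beta_i=0$.} Here $\nu=0$ and $W$ has positive drift. The upper bound is trivial, and the lower bound follows from the strong law of large numbers.

\emph{Case $\beta_i=1/2$.} Here $\nu=0$ and $W$ is centered. Since $|f_n(k)|\le|d|\log2$ for $k\le n/2$, (W1) gives the upper bound. The events $\{W_k\ge0,\ k\le n/2\}$ and $\{W_k\ge\sqrt n,\ n/2\le k\le n\}$ are increasing in the increments. By Donsker's theorem, the second has probability at least $c$ for large $n$. Harris' inequality and (W1) then give the lower bound.

\emph{Case $\beta_i=3/2$.} Here $\nu>0$ and $W$ is centered. Summing (W2) over integers $z$ against the exponential weight gives the upper bound.

For the lower bound, let $\bar W_k=W_k-kf_n(n)/n$ and $\ell_k=A\log(2+\min\{k,n-k\})$. Concavity of the logarithm gives $|f_n(k)-kf_n(n)/n|\le\ell_k$ for a suitable $A$. By (W3), the event
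\[
\mathcal E=\{\bar W_k\ge0\text{ for }k\le n,\ \bar W_n\le1\}
\]
has probability at least $cn^{-3/2}$. Applying (W2) before and after step $k$ gives
\[
\PP(\mathcal E,\ \bar W_k\le\ell_k)\le K(1+\ell_k)^3k^{-3/2}(n-k)^{-3/2}.
\]
For a large constant $k_0$, the sum of these bounds over $\min\{k,n-k\}>k_0$ is at most $\PP(\mathcal E)/2$. On the rest of $\mathcal E$ we have $W_k\ge f_n(k)-x_0$ for all $k\le n$, with $x_0=A\log(2+k_0)$. The weight in~\eqref{claim} is at least $e^{-\nu}$ there.

\emph{Removing the offset.} Force the first $j$ increments of $\sigma^i$ to lie in $[3w,4w]$ if $i=0$, and in $(0,w/4]$ if $i=1$. This has positive probability, and each such step raises $W_k-f_n(k)$ by an amount in $[w/4,4w]$. Fix $j$ with $(j-1)w/4\ge x_0$. Since $f_n(j+k)-f_n(j)=f_{n-j}(k)$, the lower bound for $(n-j,x_0)$ implies the lower bound for $(n,-w/4)$. For the finitely many remaining $n$, force every step.
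\end{proof}

Since $H_1(q_1)-H_0(q_0)=v(q_1-q_0)$, we have
\begin{equation}\label{balance}
\Phi_1(n)/\Phi_0(n)\asymp(1+n)^{(q_1-q_0)(\kappa+vd)}.
\end{equation}
The next lemma shows that this ratio decides on which side of the trial curve the switching times lie.

\begin{lemma}\label{lem:front}
\emph{(a)} If $(q_1-q_0)(\kappa+vd)=-\chi$, there is an integer $J$ such that $t_{n-1+J}>s_n$ for all $n\ge1$.

\emph{(b)} If $\kappa+vd=0$, there is $T_0$ such that $t_{n-1}<T_0+s_n$ for all $n\ge1$.
\end{lemma}
\begin{proof}
In each part, $F_t(n)$ is a translate of $D/(b-a)$ that solves~\eqref{diff} for $n\ge1$. By Lemma~\ref{lem:ratio}, each $F(n)$ changes sign at most once, from negative to positive, and the sites do so in increasing order. If $F(n+1)\le0$ on $[s_n,t]$, then also $F(n+2)\le0$ there, and~\eqref{diff} gives
\begin{equation}\label{flux}
e^{\lambda(t-s_n)}F_t(n+1)=F_{s_n}(n+1)+\int_{s_n}^t\lambda e^{\lambda(u-s_n)}F_u(n)\,du .
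\end{equation}

Put $N_t(n)=F_t(n)^-$ and $P_t(n)=e^{-\eta t}\zeta^nF_t(n)^+$. By~\eqref{diff}, for $n\ge1$ and almost every $t$,
\begin{align}
\dot N(n)&\le\lambda\big(N(n-1)-N(n)\big),\label{N}\\
\dot P(n)&\le\lambda\zeta\big(P(n-1)-P(n)\big)+(b/\zeta)\big(P(n+1)-P(n)\big).\label{P}
\end{align}
Equality holds in~\eqref{P} wherever $F(n)>0$. By Lemma~\ref{lem:growth}, $N$ and $P$ are bounded on finite time intervals. Consequently $P_{t-u}(X_u)$, $0\le u\le t$, is a submartingale until $X$ hits $0$. The same holds for $N_{t-u}(Y_u)$, where $Y$ jumps down by one at the times $\sigma^0_k$.

(a) Let $F_t(n)=D_t(n-1+J)/(b-a)$. Then $F_0(n)=-1$ for $n\ge1$. Given $\epsilon>0$, Lemma~\ref{lem:growth} lets us choose $J$ so that $P_t(0)\le\epsilon(1+t)^\chi$.

We show by induction that $F(n)<0$ on $[0,s_n]$ for all $n\ge1$. Let $n\ge0$ and assume this for the sites $1,\dots,n$. Suppose that $F(n+1)$ vanishes at a time $t\le s_{n+1}$. By the ordering of the sign changes, $t\ge s_n$.

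First we bound $F_{s_n}(n+1)$. On the set $\{(t',k):1\le k\le n+1,\ t'\le s_{k-1}\}$, equation~\eqref{diff} reads $\dot F(k)=\lambda(F(k-1)-F(k))$. Start $Y$ at $n+1$. Then $F_{s_n-u}(Y_u)$ is a martingale while $(s_n-u,Y_u)$ stays in this set. Before the time coordinate reaches $0$, it can leave only by jumping to a site $k\in\{1,\dots,n\}$ at a time $t'\le s_k$, where $F<0$. With probability $\Pi_0(n,0)$ it does not leave, and it ends at the value $-1$. Hence
\[
F_{s_n}(n+1)\le-\Pi_0(n,0).
\]

Next let $u\le s_{n+1}$ and start $X$ at $n$. The function $P$ vanishes at time $0$ at all positive sites, and at each site $k\in\{1,\dots,n\}$ up to time $s_k$. Stop the submartingale when it meets one of these zeros or site $0$. This gives
\[
P_u(n)\le\epsilon(1+u)^\chi\,\PP\big(\sigma^1_k\le u-s_{n-k},\ 1\le k\le n\big)\le\epsilon(1+u)^\chi\,\Pi_1(n,2w).
\]
Now~\eqref{flux} and Lemma~\ref{lem:ballot} give
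\[
0\le-c\,\Phi_0(n)+K\epsilon(1+n)^\chi\Phi_1(n),
\]
with $c,K$ independent of $n$ and $\epsilon$. By~\eqref{balance}, this is impossible for every $n$ once $\epsilon$ is small.

(b) Let $F_t(n)=D_{t+T_0}(n-1)/(b-a)$. By Lemma~\ref{lem:growth}, $N\le1$. Since $\eta>0$, the same lemma lets us choose $T_0$ so that $P_t(0)\ge1/\epsilon$ for all $t$.

We show by induction that $F(n)>0$ on $[s_n,\infty)$. This holds for $n=0$. Assume it for the sites $0,\dots,n$, and suppose $F_{s_{n+1}}(n+1)\le0$.

The function $N$ vanishes at each site $k\le n$ from time $s_k$ on. Starting $Y$ at $n+1$, we obtain
\[
N_{s_n}(n+1)\le\PP\big(\sigma^0_k\ge s_n-s_{n+1-k},\ 1\le k\le n\big)\le\Pi_0(n,2w).
\]

Let $u\in[s_{n+1}-w/4,\,s_{n+1}]$ and start $X$ at $n$. Equality holds in~\eqref{P} on $\{(t',k):1\le k\le n,\ t'>s_k\}$. Thus $\epsilon P_u(n)$ is at least the probability that the path $h\mapsto(u-h,X_h)$ leaves this set through site $0$. That happens if $X$ never visits $n+1$ and its last exit times $\Lambda_k$ from the sites $n+1-k$ satisfy $\Lambda_k<u-s_{n+1-k}$ for $1\le k\le n$.

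The walk never visits $n+1$ with probability $p=1-b/(\lambda\zeta^2)>0$. Conditioned on this event, $\Lambda_1$ has density
\[
h\mapsto\lambda\zeta\,\PP\big(X_h=n,\ \max\nolimits_{[0,h]}X\le n\big).
\]
After $\Lambda_1$, the path is an independent copy of the conditioned walk, started at $n-1$. A closed path has equally many up and down jumps, so reflection replaces $\max X\le n$ by $\min X\ge n$ without changing the probability. The resulting density is that of $\sigma^1_1$. Hence $(\Lambda_k)$ has the conditional law of $(\sigma^1_k)$, and
\[
P_u(n)\ge\epsilon^{-1}p\,\Pi_1(n+1,-w/4).
\]
Since $F(n)>0$ on $[s_n,s_{n+1}]$ and $\Phi_1(n+1)\asymp\Phi_1(n)$, equation~\eqref{flux} and Lemma~\ref{lem:ballot} give
\[
0\ge-K\Phi_0(n)+c\,\epsilon^{-1}\Phi_1(n).
\]
By~\eqref{balance}, this is impossible for every $n$ once $\epsilon$ is small.
\end{proof}

\begin{theorem}[Location of the Threshold]\label{th:loc}
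Let $\gamma>0$ and $C_-<C<C_+$, and define $v,\kappa$ by~\eqref{speed} and~\eqref{kappa}. If $\gamma C\ne\mu-\lambda e^{\gamma L}$, then
\[
m(t)=vt+\kappa\log t+O(1)\qquad\text{as }t\to\infty .
\]
If $\gamma C=\mu-\lambda e^{\gamma L}$, then $m(t)=vt+O(\log t)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:front}, for $y\ge1$,
\[
y-\Big(\kappa+\frac{\chi}{q_1-q_0}\Big)\log y-K\ \le\ v\,t_y\ \le\ y-\kappa\log y+K .
\]
The result follows from $t_{m(t)-1}<t\le t_{m(t)}$.
\end{proof}

In particular, the threshold equals $1$ until the remaining time drops to $t_{B-1}\sim B/v$.

The logarithmic term does occur. Fix $\mu>2\lambda$ and $\mu R<C<\mu(R+L)$. As $\gamma\to0$ we have $\eta\to0$, $\zeta\to\mu/\lambda$ and $\bar v\to\mu-\lambda$. For small $\gamma$ this gives $G_1(\lambda)\le\eta-\lambda\log\zeta<0=G_0(\lambda)$. Hence $v<\lambda<\bar v$ and $\kappa>0$.

\section{Dependence on the Transmission Cost}\label{sec:cost}
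We first record that the risk-neutral client behaves as expected.

\begin{lemma}\label{lem:neutral}
For the problem of minimizing $\E S_T$, and for every $B$ and $t$, the set of states in which transmitting is optimal is nonincreasing in $C$ and nondecreasing in $R$.
\end{lemma}
\begin{proof}
Let $M_t(y)$ be the value function. The advantage of transmitting is $\Delta(y)=\mu(R+M(y)-M(y+1))-C$. For $0\le y<B$ it solves~\eqref{diff} with $a=b=\mu$ and the data
\[
\Delta_0\equiv\mu R-C,\qquad \Delta(-1)=\mu(R+L)-C,\qquad \Delta(B):=0 .
\]
The claim follows by comparison.
\end{proof}

In that proof $C$ enters only through the data. For $\gamma>0$ it also enters the coefficient $a$, and a larger $C$ makes the positive phase grow faster.

\begin{lemma}\label{lem:speed}
For every $\gamma>0$, on the parameter region $C_-<C<C_+$, the speed $v$ is strictly increasing in $C$ and strictly decreasing in $R$.
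\end{lemma}
\begin{proof}
Use tildes for a problem with larger $C$ or smaller $R$, that is, with smaller $a$ or larger $b$. Then $\tilde H_1>H_1$ pointwise and $\tilde\rho>\rho$. So $\tilde\eta>\eta$ by~\eqref{eta}.

Let $\tilde q\ge\log\tilde\zeta$ attain $\tilde G_1(v)$. Since $\tilde H_1(\tilde q)\ge\tilde\eta>\eta$, there is $q>\log\zeta$ with $H_1(q)=\tilde H_1(\tilde q)$. We must have $q>\tilde q$, since otherwise $H_1(q)\le H_1(\tilde q)<\tilde H_1(\tilde q)$. Hence
\[
\tilde G_1(v)>H_1(q)-qv\ge G_1(v)=G_0(v).
\]
The function $G_0$ is the same in both problems, and $\tilde G_1-G_0$ is strictly decreasing. Therefore $\tilde v>v$.
\end{proof}

\begin{theorem}[Reversal of Monotonicity]\label{th:rev}
Fix $\lambda,\mu,R,L,\gamma>0$ and $C_-<C_1<C_2<C_+$. Let $v_i,m_i,\tau_i^\star$ correspond to the cost $C_i$. Then $v_2>v_1$. For all sufficiently large $t$, we have $\tau_2^\star(t)\le\tau_1^\star(t)$ for every $B$, and
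\[
\tau_1^\star(t)-\tau_2^\star(t)=(v_2-v_1)t+O(\log t)\qquad\text{for every }B\ge m_2(t).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{th:loc} and Lemma~\ref{lem:speed}, $m_2(t)-m_1(t)=(v_2-v_1)t+O(\log t)$ is positive for large $t$. Now apply Theorem~\ref{th:thr}.
\end{proof}

Thus, for large enough buffers and horizons, there are states in which idling is strictly optimal at the lower cost and transmitting is strictly optimal at the higher one. The finite-horizon problem is then not indexable with respect to $C$, however small $\gamma>0$ is.

We finish with a regime in which the speed is elementary and ignoring the reversal is expensive.

\begin{condition}\label{cond}
$\displaystyle \frac{H_1(\gamma L)}{\gamma L}>\frac{\lambda(\rho-1)}{\log\rho}$.
\end{condition}

This holds for all large $L$ when the other parameters are fixed.

\begin{lemma}\label{lem:shock}
Under Condition~\ref{cond}, we have $\chi=\kappa=0$,
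\[
v=\frac{\lambda(e^{\gamma L}-1)}{\gamma L}-\frac{C_+-C}{L},\qquad\text{and}\qquad V_t(y)\le K\big(1+Z^{vt-y}\big).
\]
\end{lemma}
\begin{proof}
Since $\log\rho<\gamma L$, the condition gives $H_1(\gamma L)>\lambda(\rho-1)$. So $\lambda Z>a$, $\zeta=Z$ and $\eta=H_1(\gamma L)$. Let $u=\eta/(\gamma L)$. The condition gives $u>\lambda$, and with the convexity of $H_1$ it gives
\[
\bar v\ge\frac{\eta-\lambda(\rho-1)}{\gamma L-\log\rho}>u .
\]
Hence $G_0(u)=G_1(u)=0$. It follows that $v=u$, which is the stated formula, and that $\beta_0=\beta_1=0$.

The condition also says that $\theta\eta>\lambda(\rho-1)$. So in the case $\lambda Z>a$ of the proof of Lemma~\ref{lem:growth}, both inequalities~\eqref{ode} remain valid with $\epsilon=(1-\theta)\eta$. Then~\eqref{super} gives $V_t(y)\le1+KZ^{\theta(vt-y)}+KZ^{vt-y}$, which implies the bound.
\end{proof}

For example, take $\lambda=\mu=\gamma=1$, $R=\log2$ and $L=\log8$. Then $(C_-,C_+)=(1/2,15/16)$, and Condition~\ref{cond} holds for $1/2<C\le7/8$. For these costs,
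\[
m(t)=\frac{97/16+C}{\log8}\,t+O(1).
\]

\begin{theorem}[Cost of the Expected Ordering]\label{th:regret}
Suppose Condition~\ref{cond} holds at two costs $C_-<C_1<C_2<C_+$. There is $c>0$ such that the following holds for all large $T$ and all $B\ge2v_2T$. For any threshold functions $\tau_1(\cdot)\le\tau_2(\cdot)$, there are $i\in\{1,2\}$ and an initial state for which, at cost $C_i$, the policy $\tau_i$ makes $\log\E e^{\gamma S_T}$ exceed its optimal value by at least $cT$.
\end{theorem}
\begin{proof}
For large $T$ we have $T\le t_B$ at both costs. As in the proof of Theorem~\ref{th:thr}, the optimal costs then agree with those for the infinite buffer, so Lemma~\ref{lem:shock} bounds them.

Choose $v_1<u_1<u<u_2<v_2$, and $\delta\in(0,1)$ with $\delta\max\{b,\lambda Z\}<\min\{u-u_1,u_2-u\}$. At each $t\in I=[(1-\delta)T,T]$, either $\tau_1(t)\le B-uT$ or $\tau_2(t)>B-uT$. One of these alternatives holds on at least half of $I$.

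In the first case, use cost $C_1$ and start with free space $y=\lceil u_1T\rceil$. The optimal cost is at most $K$. Discard the loss penalties and pass to the law $\hat\PP$ under which the delivery rate is $b$. This gives
\[
\E e^{\gamma S_T}\ge\hat\E\exp\Big\{(b-a)\int_0^TU\Big\}.
\]
With $\hat\PP$-probability at least $1/2$, the free space stays below $uT$ while the remaining time is in $I$. On that event $\int_0^TU\ge\delta T/2$.

In the second case, use cost $C_2$ and start with $y=\lceil u_2T\rceil$. The optimal cost is at most $KZ^{v_2T-y}$. The number of losses is at least the number of arrivals, minus the number of deliveries, minus $y$. Pass to the law $\hat\PP$ with arrival rate $\lambda Z$ and delivery rate $b/Z$. This gives
\[
\E e^{\gamma S_T}\ge Z^{v_2T-y}\,\hat\E\exp\Big\{(a-b/Z)\int_0^T(1-U)\Big\}.
\]
With $\hat\PP$-probability at least $1/2$, the free space stays above $uT$ while the remaining time is in $I$. On that event $\int_0^T(1-U)\ge\delta T/2$.

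Since $b-a>0$ and $a-b/Z>0$, the claim follows in both cases.
\end{proof}

\section{Conclusion and Future Works}\label{sec:concl}
For the continuous-time queue with a finite horizon and $C_-<C<C_+$, we have located the optimal risk-sensitive threshold to within a bounded number of packets. The one exception is $\gamma C=\mu-\lambda e^{\gamma L}$, where the error is logarithmic. For long horizons and correspondingly large buffers, the threshold decreases with the transmission cost. The effect is confined to a final period of length of order $B$, so it does not contradict the infinite-horizon statement of~\cite{SGM} for the sampled chain.

The logarithmic coefficient at the exceptional cost remains open, as does the convergence of $vt_y-y+\kappa\log y$ at the other costs. It would also be useful to know how fast the first horizon at which the reversal appears grows as $\gamma\to0$, and how the several switching curves of a transmitter with multiple power levels interact.

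\end{document}
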